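# Trading Gradient Expansion for Depth in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual graph neural networks (GNNs) can amplify gradients during back-propagation, and this *gradient expansion* has been treated as a defect to be removed by weight normalization. We ask what its removal costs. Suppose that every residual branch has Lipschitz bound $c\le 1$ and that no stretch of layers amplifies a gradient by more than $K$. We show that the least depth needed to compute the global average to accuracy $\varepsilon$ on all graphs with spectral gap at least $\delta$ is, up to absolute constants,
$$
\frac1c\left(\frac{\log(1/\varepsilon)}{\sqrt\delta}+\frac{\log^2(1/\varepsilon)}{\delta K\log(K/\varepsilon)}\right).
$$
The lower bound holds for every width and includes non-linear activations such as ReLU. A Frobenius-normalized linear network of width six attains it. Thus a network of nearly minimal depth must expand gradients, however small $c$ is. For general bounded filters of degree $n$ computed at depth $O(n/c)$, we show that expansion of order $n/\log n$ is always sufficient and sometimes necessary.

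## 1 Introduction

Depth lets a GNN combine information from distant parts of a graph, but it also makes training unstable. Park & Kim (2024) traced this instability to the backward pass. Without residual connections, the gradients of different nodes collapse onto each other. With residual connections, they can grow apart, and Park & Kim bound this expansion by a quantity exponential in the depth. Their remedy is to rescale every weight matrix to a fixed Frobenius norm $c$, which allowed them to train 512 layers. They also observed that a smaller $c$ needs more layers to reach the same accuracy.

Their bound remains exponential for every $c>0$, so it does not say how much expansion a useful network has to have. It is conceivable that any network can be replaced by an equally shallow one with bounded gradients. It is also conceivable that expansion does part of the computation.

In this work, we determine the exchange rate between expansion and depth. We use a basic long-range task, in which every node must output the average of the input signal. At fixed accuracy, the optimal depth on graphs with spectral gap $\delta$ falls from $1/(c\delta)$ to $1/(c\sqrt\delta)$ as the permitted expansion $K$ grows. In between, expansion $K$ saves a factor of order exactly $K\log K$. The Lipschitz bound only rescales the depth, and neither width nor non-linearity improves the rate.

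The construction behind the upper bound applies to all polynomial filters and shows that they never need exponential expansion. We also obtain the sharp trade-off when only the representations and the gradient of the final loss are constrained.

## 2 Related Work

Several studies examine signal propagation in deep GNNs. Keriven (2025) extends gradient oversmoothing to smooth activations and derives spurious stationary points from it. Arroyo et al. (2025) relate vanishing gradients to oversmoothing and over-squashing. Chen et al. (2025) compute oversmoothing rates with and without residual connections for random weights. Gravina et al. (2023) and Hariri et al. (2025) use antisymmetric weights to stabilize propagation.

Other studies bound the depth needed for long-range communication. Scaman et al. (2017) establish the $\delta^{-1/2}$ communication cost in distributed optimization, with no stability constraint. Di Giovanni et al. (2024) prove a depth lower bound in terms of commute times. They assume a contraction condition on the weights, which an identity skip connection with a nonzero message violates. Bianchi (2026) contrasts the quadratic cost of diffusion with the nearly linear cost of Chebyshev filters. These results correspond to the two ends of our trade-off.

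A tension between acceleration and stability is known in numerical analysis. Ketcheson et al. (2014) analyze internal error amplification in Runge–Kutta methods. Mohammadi et al. (2021) quantify the transient growth of standard momentum methods. Closest to us, Pasechnyuk-Vilensky & Takáč (2026) find the least error sensitivity among all linear iterations that realize a Chebyshev polynomial in the minimum number of steps. To our knowledge, however, no earlier work determines the optimal depth as a function of the permitted expansion for non-linear or norm-constrained residual networks.

Our proofs borrow several tools. The lower bound is a light-cone estimate in the spirit of Lieb & Robinson (1972). It combines the exponential weights of Combes & Thomas (1973) with the Kreiss–Strang perturbation argument for stable difference schemes (Richtmyer & Morton, 1967). The upper bound uses the window of Dolph (1946) and the lattice factorization of Vaidyanathan & Hoang (1988), which also underlies generalized quantum signal processing (Motlagh & Wiebe, 2024).

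## 3 Preliminary

### 3.1 Residual graph convolutional networks

Let $G$ be a simple undirected graph with $N$ nodes and adjacency matrix $A$. Let $\tilde D$ be the degree matrix of $A+I$, and put $\hat A=\tilde D^{-1/2}(A+I)\tilde D^{-1/2}$. This matrix is symmetric with spectrum in $[-1,1]$. A residual graph convolutional network (resGCN) of depth $L$ and width $d$ maps $x\in\mathbb R^N$ to $F(x)\in\mathbb R^N$ by
$$
X^{(0)}=xu^\top,\qquad X^{(\ell+1)}=X^{(\ell)}+\sigma\big(\hat AX^{(\ell)}W^{(\ell)}\big),\qquad F(x)=X^{(L)}v,
$$
where $u,v\in\mathbb R^d$ have norm at most one. The activation $\sigma$ is 1-Lipschitz and differentiable outside a finite set, on which $\sigma'$ is assigned any values in $[-1,1]$. The network is *linear* if $\sigma$ is the identity.

The network has *Lipschitz bound* $c$ if $\|W^{(\ell)}\|_2\le c$ for all $\ell$. It is *$c$-normalized* if $\|W^{(\ell)}\|_F=c$ for all $\ell$, which is the stronger constraint imposed by Park & Kim. Unmarked norms are Euclidean norms or the operator norms they induce. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

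### 3.2 Expansion measure

The Jacobian of layer $\ell$ is the map
$$
J_\ell Z=Z+\sigma'\big(\hat AX^{(\ell)}W^{(\ell)}\big)\odot\big(\hat AZW^{(\ell)}\big).
$$
Write $J_{\ell:m}=J_{m-1}\cdots J_\ell$, with $J_{\ell:\ell}=I$. Back-propagation sends a gradient $Y$ at layer $m$ to $J_{\ell:m}^\top Y$ at layer $\ell$. Park & Kim measure gradients by $\mu(Y)=\|Y-\frac1N\mathbf 1\mathbf 1^\top Y\|_F$. We say that the network has *expansion at most $K$* if
$$
\mu\big(J_{\ell:m}^\top Y\big)\le K\|Y\|_F
$$
for all graphs, inputs, layers $\ell\le m$ and matrices $Y$.

This is equivalent to requiring $\|J_{\ell:m}\|\le K$ throughout. One direction follows from $\mu\le\|\cdot\|_F$. For the other, take two disjoint copies of a graph with equal inputs and opposite gradients. The back-propagated gradient then has mean zero, so $\mu$ equals its norm. A Lipschitz bound $c$ gives the exponential estimate $K\le(1+c)^L$.

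### 3.3 Averaging task

The *spectral gap* of a connected graph is one minus the second largest eigenvalue of $\hat A$. Let $\Pi$ be the orthogonal projection onto the top eigenvector $\tilde D^{1/2}\mathbf 1$. On a regular graph, $\Pi x$ places the mean of $x$ at every node. A network *$(\delta,\varepsilon)$-averages* if
$$
\|F(x)-\Pi x\|\le\varepsilon
$$
for every unit vector $x$ on every connected graph with gap at least $\delta$. Let $L^*(c,K,\delta,\varepsilon)$ be the least depth of such a resGCN with Lipschitz bound $c$ and expansion at most $K$, over all widths and activations.

## 4 Gradient Expansion and Depth

We first show that limited expansion slows communication. We then construct networks that communicate as fast as this restriction permits. The proofs are in Appendix A.

### 4.1 Limits on propagation

A *$t$-layering* of a graph is an integer-valued function $h$ on the nodes that changes by at most one across each edge and satisfies $\sum_{j:\,h_j\ne h_i}\hat A_{ij}\le t$ for every node $i$. Its levels are $V_k=\{i:h_i=k\}$.

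**Lemma 1 (Light cone).** *Consider a resGCN with Lipschitz bound $c$ and expansion at most $K$ on a graph with a $t$-layering. If $x-x'$ is supported on $V_0$, then for every integer $r\ge1$ and real $z\ge1$,*
$$
\big\|(F(x)-F(x'))|_{V_r}\big\|\le z^{-r}\min\Big\{Ke^{KcLt(z-1)},\ e^{cL(1+t(z-1))}\Big\}\,\|x-x'\|.
$$

Lemma 1 says that a signal crosses only $O(KcLt+\log K)$ levels before it decays exponentially. To use it, we need graphs whose levels are weakly coupled but whose gap is as large as possible.

**Lemma 2.** *For rational $\gamma\in[\frac12,1)$ and $t\in(0,\frac12]$ and every integer $r\ge1$, there is a connected regular graph with gap at least $t(1-\gamma)^2/2$ and a $t$-layering such that $\sqrt{|V_0||V_r|}/N\ge\gamma^r/2$.*

### 4.2 Normalized networks with prescribed expansion

For $0<a<1$, define
$$
\kappa(a)=\big(a+\sqrt{1+a^2}\big)^2\sqrt{\frac{1+a}{1-a}}.
$$
We have $\kappa(1/5)<2$ and $\kappa(a)\le12/\sqrt{1-a^2}$.

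**Lemma 3 (Realization).** *Let $0<c\le1$ and $0<a<1$. Let $f$ be a real polynomial of degree at most $n$ such that*
$$
\sin\theta\,\big|f(a^{-1}\cos\theta)\big|\le1\qquad(0\le\theta\le\pi).\tag{1}
$$
*Then a $c$-normalized linear resGCN of width six and depth at most $9(n+1)/c$ computes $F(x)=f(\hat A)x$ on every graph. All singular values of all its maps $J_{\ell:m}$ lie in $[1/K,K]$, where $K=\max\{2,\kappa(a)\}$.*

Condition (1) constrains $f$ on $[-1/a,1/a]$, which extends beyond the spectrum of every graph. For large $K$, the extension has length of order $K^{-2}$, and the factor $\sin\theta$ lets $f$ grow to order $K$ there. This room to grow is the source of the logarithmic gain below.

### 4.3 The trade-off

**Theorem 1 (Depth–expansion trade-off).** *For $0<c\le1$, $K\ge2$ and $0<\delta,\varepsilon\le1/20$,*
$$
L^*(c,K,\delta,\varepsilon)\asymp\frac1c\left(\frac{\log(1/\varepsilon)}{\sqrt\delta}+\frac{\log^2(1/\varepsilon)}{\delta K\log(K/\varepsilon)}\right).\tag{2}
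$$
*The lower bound needs the accuracy and the bounds $\|J_{\ell:m}\|\le K$ on only one regular graph, which depends on $K,\delta,\varepsilon$. The upper bound is attained by a $c$-normalized linear network of width six in which every $J_{\ell:m}$ has singular values in $[1/K,K]$.*

At fixed accuracy, Theorem 1 reads
$$
cL^*\asymp\frac1{\sqrt\delta}+\frac1{\delta K\log K}.
$$
Keeping the expansion bounded therefore squares the required value of $cL$. Coming within a constant factor of the unconstrained optimal depth requires expansion of order $\delta^{-1/2}/\log(1/\delta)$, and that much suffices. This threshold does not depend on $c$.

The optimal networks also avoid gradient oversmoothing. On a regular graph their Jacobians commute with centering, so $\mu(Y)/K\le\mu(J_{\ell:m}^\top Y)\le K\mu(Y)$.

> **Takeaway.** Expansion $K$ saves a factor of order $K\log K$ in depth, until the depth reaches order $1/(c\sqrt\delta)$. A tighter Lipschitz bound does not change this rate.

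## 5 Analysis on Necessary Expansion

Theorem 1 concerns one task and one measure of expansion. We now vary each of them. The proofs are in Appendix B.

### 5.1 How much expansion does a general filter need?

Call $f$ a *bounded filter of degree $n$* if it is a real polynomial of degree at most $n$ with $|f|\le1$ on $[-1,1]$.

**Theorem 2 (Expansion of order $n/\log n$).** *Let $0<c\le1$.*

1. *For $n\ge2$, every bounded filter of degree $n$ is computed exactly by a $c$-normalized linear resGCN of width six, depth at most $9(n+1)/c$ and expansion at most $48n/\log n$.*
2. *For every $C\ge1$ and $n\ge30$, there is a bounded filter $f$ of degree $n$ with the following property. If a resGCN has Lipschitz bound $c$, depth at most $Cn/c$, and $\|F(x)-f(\hat A)x\|\le1/40$ for all graphs and unit vectors $x$, then its expansion is $\gtrsim n/(C\log n)$.*

A linear resGCN of depth $L$ computes a polynomial of degree at most $L$. If this filter is bounded, Theorem 2 reproduces it with $O(L/c)$ normalized layers and expansion $O(L/\log L)$, however large the original gradients were.

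> **Takeaway.** Bounded filters never require exponential expansion. At depth $O(n/c)$, the worst-case requirement has order $n/\log n$.

### 5.2 What if only the final loss is back-propagated?

The experiments of Park & Kim track the representations and the gradient of the final loss, rather than all stretches of layers. The corresponding gains are
$$
K_{\rm f}=\sup\Big\|\frac{\partial X^{(\ell)}}{\partial x}\Big\|,\qquad K_{\rm b}=\sup\Big\|\frac{\partial F}{\partial X^{(\ell)}}\Big\|,
$$
with suprema over graphs, inputs and layers. Rescaling the hidden features of a linear network trades one for the other, so we constrain their product.

**Theorem 3.** *Let $0<c\le1$, $0<\delta\le1/20$ and $\Gamma\ge4$. The least depth of a resGCN with Lipschitz bound $c$ and $K_{\rm f}K_{\rm b}\le\Gamma$ that $(\delta,1/20)$-averages is*
$$
\asymp\frac1c\left(\frac1{\sqrt\delta}+\frac1{\delta\,\Gamma}\right).
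$$

The trade-off persists, now without the logarithm. For linear networks, the second term does not even require a special graph. Write $M_{\ell:m}(\lambda)=(I+\lambda W^{(\ell)})\cdots(I+\lambda W^{(m-1)})$, so that the filter is $f(\lambda)=u^\top M_{0:L}(\lambda)v$. Telescoping gives
$$
f(1)-f(1-\delta)=\delta\sum_{\ell=0}^{L-1}u^\top M_{0:\ell}(1)\,W^{(\ell)}M_{\ell+1:L}(1-\delta)\,v .
$$
Hence accuracy $\varepsilon$ on any one graph with gap exactly $\delta$ forces $cL\delta\Gamma\ge1-2\varepsilon$. This is the divided-difference argument used by Pasechnyuk-Vilensky & Takáč (2026). Our proof for non-linear networks replaces it with a commutator identity.

## 6 Conclusion

We determined how many layers a residual GNN must add in order to average with a given limit on gradient expansion. The answer is sharp simultaneously in the Lipschitz bound, the expansion, the spectral gap and the accuracy. Frobenius normalization loses only a constant factor against the weaker spectral constraint. Some expansion is unavoidable near the minimal depth, but far less than the known exponential upper bound allows.

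**Limitation.** Our results concern which networks exist, and do not show that training finds them. Expansion is measured in the worst case over inputs and incoming gradients. The graphs in the non-linear lower bound consist of dense communities, and we do not know whether the same law holds for bounded degrees. The upper bounds use the identity activation. Attention can reweight the edges between communities and is not covered.

## A Missing Proofs in Section 4

We use the Fejér–Riesz theorem: a nonnegative cosine polynomial of degree at most $k$ equals $|Q(e^{i\theta})|^2$ for some real polynomial $Q$ of degree at most $k$.

We also use standard facts about the Chebyshev polynomials $T_n$ (Rivlin, 1990). They are bounded by one on $[-1,1]$. For $y\ge0$, they satisfy $T_n(\cosh y)=\cosh ny$ and $T_n(1+y)\ge1+n^2y$. Every bounded filter $f$ of degree $n$ satisfies $|f(\lambda)|\le T_n(|\lambda|)$ for real $|\lambda|\ge1$.

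### A.1 Proof of Lemma 1

Let $\Omega=\operatorname{diag}(z^{h_i})$ act on feature matrices from the left. Row scaling commutes with entrywise multiplication. At every input we therefore have $\Omega J_\ell\Omega^{-1}=J_\ell+\Delta_\ell$, where
$$
\Delta_\ell Z=\sigma'\big(\hat AX^{(\ell)}W^{(\ell)}\big)\odot\big((\Omega\hat A\Omega^{-1}-\hat A)ZW^{(\ell)}\big).
$$
The $(i,j)$ entry of $\Omega\hat A\Omega^{-1}-\hat A$ vanishes if $h_i=h_j$, and otherwise has modulus at most $(z-1)\hat A_{ij}$. Its absolute row and column sums are at most $t(z-1)$. Hence $\|\Delta_\ell\|\le ct(z-1)$.

Expand the product of the maps $J_\ell+\Delta_\ell$. A term with $k$ factors $\Delta_\ell$ contains $k+1$ possibly empty stretches of consecutive Jacobians, each of norm at most $K$. Thus
$$
\|\Omega J_{0:L}\Omega^{-1}\|\le\sum_{k=0}^L\binom LkK^{k+1}\big(ct(z-1)\big)^k\le Ke^{KcLt(z-1)}.
$$
Since $\|J_\ell\|\le1+c$, the same norm is also at most $e^{cL(1+t(z-1))}$. If $Z$ is supported on $V_0$, then $\Omega^{-1}Z=Z$, and so
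$$
\|(J_{0:L}Z)|_{V_r}\|_F\le z^{-r}\|\Omega J_{0:L}\Omega^{-1}\|\,\|Z\|_F .
$$

Take $Z=(x-x')u^\top$ and integrate $(J_{0:L}Z)v$ along the segment from $x'$ to $x$. This gives the lemma, provided that the chain rule holds almost everywhere on the segment. Each pre-activation is a Lipschitz function of the segment parameter. Its derivative vanishes almost everywhere on the set where it takes one of the finitely many exceptional values. At such points its composition with $\sigma$ also has derivative zero, so the chain rule holds whatever value is assigned to $\sigma'$. ∎

### A.2 Proof of Lemma 2

We first build a Markov chain on communities and then replace each community by a clique. Choose $n_*>0$ so that
$$
n_0=\frac{n_*}{1-\gamma^2},\qquad n_k=n_*\gamma^{2k}\quad(0<k<r),\qquad n_r=\frac{n_*\gamma^{2r}}{1-\gamma^2}
$$
are integers of size at least two. Place $n_k$ communities on level $k$. Their total number is $(1+\gamma^2)n_0$, so
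$$
\frac{\sqrt{n_0n_r}}{\sum_kn_k}=\frac{\gamma^r}{1+\gamma^2}\ge\frac{\gamma^r}2.\tag{3}
$$
Put $w_k=n_*\gamma^{2k}/2$ for $1\le k\le r$, and $w_0=w_{r+1}=0$. Then $w_k+w_{k+1}\le n_k$. For distinct communities $p,q$, set
$$
S_{pq}=\begin{cases}\dfrac{w_k}{n_{k-1}n_k}&\text{if they lie on levels }k-1\text{ and }k,\\[2mm]\dfrac{n_k-w_k-w_{k+1}}{n_k(n_k-1)}&\text{if both lie on level }k.\end{cases}
$$
All other entries are zero. The matrix $S$ is rational, symmetric and stochastic, with zero diagonal.

A vector supported on one level with zero sum is an eigenvector of $S$ with nonpositive eigenvalue. The orthogonal complement of these vectors consists of the vectors $g$ with a constant value $g_k$ on each level. For them,
$$
g^\top(I-S)g=\sum_{k=1}^rw_k(g_k-g_{k-1})^2 .
$$
Set $g_k=g_r$ for $k>r$. Since $\gamma^k(g_k-g_0)=\sum_{j=1}^k\gamma^{k-j}\,\gamma^j(g_j-g_{j-1})$, Young's convolution inequality gives
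$$
\|g-g_0\mathbf 1\|^2=n_*\sum_{k\ge1}\gamma^{2k}(g_k-g_0)^2\le\frac{2}{(1-\gamma)^2}\,g^\top(I-S)g .
$$
For $g\perp\mathbf 1$, the left side is at least $\|g\|^2$. Thus $S$ has gap at least $(1-\gamma)^2/2$.

Choose a positive integer $\nu$ such that $(1-t)\nu$ and all $t\nu S_{pq}$ are integers. Replace each community by a clique on $(1-t)\nu$ nodes. Join cliques $p$ and $q$ by a $t\nu S_{pq}$-regular bipartite graph, which exists because $t\le1-t$. Counting its self-loop, every node has degree $\nu$.

On vectors constant on cliques, $\hat A$ acts as $(1-t)I+tS$. On their orthogonal complement, only the edges between cliques contribute, so $\hat A$ has norm at most $t\le1/2$ there. The gap is therefore at least $t(1-\gamma)^2/2$, and in particular the graph is connected. The levels form a $t$-layering, and (3) gives the last claim. ∎

### A.3 Proof of Lemma 3

On an eigenspace of $\hat A$ with eigenvalue $\lambda$, a linear network multiplies feature rows by $M_{\ell:m}(\lambda)=(I+\lambda W^{(\ell)})\cdots(I+\lambda W^{(m-1)})$. It suffices to obtain $u^\top M_{0:L}(\lambda)v=f(\lambda)$ and to control the singular values of $M_{\ell:m}(\lambda)$ for $|\lambda|\le1$.

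**Step 1: lattice factorization.** The real polynomial
$$
P(z)=z^{n+1}\,\frac{z-z^{-1}}2\,f\Big(\frac{z+z^{-1}}{2a}\Big)
$$
has degree at most $2n+2$. By (1), it is bounded by one on the unit circle. Fejér–Riesz gives a real polynomial $Q$ of degree at most $2n+2$ such that the row vector $(P,Q)$ has unit length on the circle.

Let $w(z)=\sum_{j=0}^kw_jz^j$, with real rows $w_j\in\mathbb R^2$ and $k\ge1$, have unit length on the circle. The coefficient of $z^k$ in $w(z)w(1/z)^\top=1$ shows that $w_k\perp w_0$. Choose an orthogonal $R$ such that $w_kR^\top$ is a multiple of $(1,0)$ and $w_0R^\top$ is a multiple of $(0,1)$. Then $w(z)R^\top\operatorname{diag}(z^{-1},1)$ is a polynomial of degree at most $k-1$, again of unit length on the circle.

Applying this repeatedly to $(P,Q)$ yields orthogonal $2\times2$ matrices $R_j$ with
$$
z^{-n-1}P(z)=e_1^\top R_0\Big[\prod_{j=1}^{2n+2}\operatorname{diag}(z,1)R_j\Big]\operatorname{diag}(z^{-1},1)^{n+1}e_1.\tag{4}
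$$

**Step 2: substitution.** Put
$$
U=\begin{pmatrix}2a\lambda&1\\-1&0\end{pmatrix},\qquad H=\begin{pmatrix}1&-a\lambda\\-a\lambda&1\end{pmatrix}.
$$
Direct multiplication gives
$$
U+U^{-1}=2a\lambda I,\qquad\frac{U-U^{-1}}2=\begin{pmatrix}a\lambda&1\\-1&-a\lambda\end{pmatrix},\qquad UHU^\top=H.
$$
Substitute $U$ for $z$ in the matrix product in (4). We obtain a product of $4\times4$ factors $R_j\otimes I_2$ and $\operatorname{diag}(U^{\pm1},I_2)$, with $3(n+1)$ factors of the latter kind. Its upper left block is $\frac12(U-U^{-1})f(\lambda)$, so its $(1,2)$ entry is $f(\lambda)$.

Every factor $V$ satisfies $V(I_2\otimes H)V^\top=I_2\otimes H$. Any product of factors is therefore conjugate to an orthogonal matrix by $(I_2\otimes H)^{1/2}$. The eigenvalues of $H$ are $1\pm a\lambda$, so such a product and its inverse have norm at most $\sqrt{(1+a)/(1-a)}$.

**Step 3: residual layers.** Let
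$$
E=\begin{pmatrix}0&-1\\0&0\end{pmatrix},\qquad O_0=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad p=\lceil2a/c\rceil\le3/c,\qquad b=2a/p\le c.
$$
Since $E^2=0$,
$$
U=(I+\lambda bE)^pO_0,\qquad U^{-1}=O_0^\top(I-\lambda bE)^p .
$$
Insert these expressions. The product now consists of constant orthogonal matrices and $L=3(n+1)p$ factors $I+\lambda W$ with $\|W\|_F=b$.

A consecutive run in this refined product consists of complete factors from Step 2 and at most two incomplete ones. Up to an orthogonal factor, an incomplete one is $\operatorname{diag}(I+sE,I_2)$ with $|s|\le2a$. The singular values of $I+sE$ are $\big(|s|/2+\sqrt{1+s^2/4}\big)^{\pm1}$. Hence every run and its inverse have norm at most $\kappa(a)$.

Move all orthogonal matrices to the right using $O(I+\lambda W)=(I+\lambda OWO^\top)O$. This preserves the Frobenius norms of the weights and changes each run only by orthogonal factors on its two sides. If $O_*$ is the accumulated orthogonal matrix, then $u=e_1$ and $v=O_*e_2$ give the filter $f$.

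**Step 4: exact normalization.** Add two channels that the input and output do not use. Give them the weight block $(-1)^\ell\sqrt{c^2-b^2}\,E$ at layer $\ell$. Now $\|W^{(\ell)}\|_F=c$. On these channels every consecutive product is $I+sE$ with $|s|\le1$, whose singular values lie in $[1/2,2]$. ∎

### A.4 Proof of Theorem 1

Write $\alpha=\log(1/\varepsilon)$ and $\beta=\log(K/\varepsilon)$.

**Lower bound.** Take rational $\eta,t\in(0,\frac12]$ with $t\eta^2\ge2\delta$. Put $\gamma=1-\eta$, and let $r$ be the largest integer with $\gamma^r\ge4\varepsilon$. Then $r\ge1$. Since $\log(1/\gamma)\le2\eta$ and $\log(1/(4\varepsilon))\ge\alpha/2$, we have $r\ge\alpha/(8\eta)$.

The graph of Lemma 2 has gap at least $\delta$. Let $x$ be the indicator of $V_0$, scaled to unit norm. Then $\|(\Pi x)|_{V_r}\|=\sqrt{|V_0||V_r|}/N\ge\gamma^r/2$. An averaging network thus satisfies
$$
\tfrac12\big\|(F(x)-F(-x))|_{V_r}\big\|\ge\gamma^r/2-\varepsilon\ge\gamma^r/4\ge8^{-r}.
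$$
Lemma 1 with $z=16$ gives
$$
\frac{\alpha\log2}{8\eta}\le r\log2\le\min\{\log K+15KcLt,\ 9cL\}.\tag{5}
$$

First choose $t=1/2$ and $4\delta\le\eta^2\le5\delta$. Then (5) gives $cL\gtrsim\alpha/\sqrt\delta$.

Next choose $\eta\in[\alpha/(50\beta),\alpha/(25\beta)]$. If $\eta^2<5\delta$, then $\alpha/\beta\lesssim\sqrt\delta$. The second term of (2) is then at most a constant times the first, and we are done. Otherwise choose $t\in[2\delta/\eta^2,\,5\delta/(2\eta^2)]$, which is at most $1/2$. The left side of (5) is at least $2\beta$, and $\log K\le\beta$. Hence
$$
cL\ge\frac{\beta}{15Kt}\gtrsim\frac{\beta\eta^2}{K\delta}\gtrsim\frac{\alpha^2}{\delta K\beta}.
$$
The larger of the two terms in (2) is at least half their sum, so one of the two graphs gives the whole lower bound.

**Upper bound.** For $K\ge\delta^{-1/2}$, the second term of (2) is at most the first. We may therefore decrease $K$ and assume $K\le\delta^{-1/2}$. By Lemma 3, it suffices to find $a$ with $\kappa(a)\le K$ and a polynomial $f$ satisfying (1) and
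$$
f(1)=1,\qquad|f|\le\varepsilon\ \text{ on }[-1,1-\delta],\qquad\deg f\lesssim\frac\alpha{\sqrt\delta}+\frac{\alpha^2}{\delta K\beta}.\tag{6}
$$

*Case 1: $K\le40$.* Take $a=1/5$, $k=\lceil4\log(2/\varepsilon)/\delta\rceil$, and
$$
q(\lambda)=1+\frac{\delta^2-(1-\lambda)^2}{18},\qquad f(\lambda)=\frac{T_k(q(\lambda))}{T_k(q(1))}.
$$
On $[-5,5]$ we have $-1\le q\le q(1)$, so $|f|\le1$ and (1) holds. On $[-1,1-\delta]$ we have $|q|\le1$. Also $q(1)\ge\cosh(\delta/4)$, so $T_k(q(1))\ge1/\varepsilon$. The degree is $2k\lesssim\alpha/\delta$. This gives (6), because $K\le40$ and $\beta\le3\alpha$.

*Case 2: $40<K\le\delta^{-1/2}$.* We build a window whose peak lies at or beyond $\lambda=1$, as far out as (1) permits up to constants. Define acute angles by
$$
\sin\theta_0=12/K,\qquad a=\cos\theta_0,\qquad\cos\theta_1=a(1-\delta),
$$
and put $\omega=\theta_1-\theta_0$. Then $\kappa(a)\le K$. We have $\sin^2\theta_1\le1-a^2+2\delta\le146/K^2$ and $\theta_1\omega\ge\cos\theta_0-\cos\theta_1=a\delta$. Consequently,
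$$
\theta_1\le13/K,\qquad\theta_1\omega\ge\delta/2,\qquad\omega\ge K\delta/26.\tag{7}
$$
Set
$$
\alpha'=\log\frac8\varepsilon,\qquad\rho=\min\left\{\sqrt{\frac{\theta_1}\omega},\ 1+\frac{\log(K/40)}{\alpha'+1}\right\},\qquad s=\rho^2\omega\in[\omega,\theta_1].
$$

For $|\tau|\le s$, define $\psi(\tau)\ge0$ by $\cosh(\psi(\tau)/2)=\cos(\tau/2)/\cos(s/2)$. Equivalently,
$$
\sinh^2\frac{\psi(\tau)}2=\frac{\sin\frac{s+\tau}2\,\sin\frac{s-\tau}2}{\cos^2(s/2)}.
$$
Let $\psi_0=\psi(0)$ and $\psi_1=\psi(s-\omega)\le\psi_0$. From $\sinh(\psi_0/2)=\tan(s/2)$ we get $s\le\psi_0\le1$. By monotonicity and concavity of the sine,
$$
\frac{\sinh(\psi_1/2)}{\sinh(\psi_0/2)}=\frac{\sqrt{\sin(s-\omega/2)\sin(\omega/2)}}{\sin(s/2)}\ge\sqrt{\frac{\sin(\omega/2)}{\sin(s/2)}}\ge\frac1\rho .
$$
Concavity of $\operatorname{arsinh}$ on $[0,\infty)$ now gives $\psi_1\ge\psi_0/\rho\ge\rho\omega$.

Take $n=\lceil\alpha'/\psi_1\rceil$, so that $\alpha'\le n\psi_1\le\alpha'+1$. The Dolph window
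$$
\Phi(\tau)=T_{2n}\Big(\frac{\cos(\tau/2)}{\cos(s/2)}\Big)
$$
is a cosine polynomial of degree $n$. It equals $\cosh(n\psi(\tau))$ for $|\tau|\le s$, has modulus at most one on $[s,2\pi-s]$, and lies in $[-1,\Phi(0)]$ everywhere. Moreover,
$$
\Phi(s-\omega)\ge\frac4\varepsilon,\qquad\frac{\Phi(0)}{\Phi(s-\omega)}\le e^{n(\psi_0-\psi_1)}\le e^{(\rho-1)(\alpha'+1)}\le\frac K{40}.\tag{8}
$$

Put $\varphi=\theta_1-s\ge0$ and $g(\theta)=\Phi(\theta-\varphi)+\Phi(\theta+\varphi)$. Since $\theta_0-\varphi=s-\omega$,
$$
g(\theta_0)\ge\Phi(s-\omega)-1\ge\tfrac34\Phi(s-\omega)\ge3/\varepsilon .
$$
The function $g$ is a cosine polynomial, so $f(a^{-1}\cos\theta)=g(\theta)/g(\theta_0)$ defines a polynomial of degree at most $n$ with $f(1)=1$.

For $\theta\in[\theta_1,\pi]$, both $\theta\pm\varphi$ lie in $[s,2\pi-s]$. Hence $|f|\le2\varepsilon/3$ on $[-1/a,1-\delta]$, and (1) holds for these angles. For $\theta\in[0,\theta_1]$, (7) and (8) give
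$$
\sin\theta\,|f(a^{-1}\cos\theta)|\le\frac{13}K\cdot\frac{2\Phi(0)}{\frac34\Phi(s-\omega)}\le\frac{13}K\cdot\frac83\cdot\frac K{40}<1 .
$$
This proves (1). Finally, (7) and $\alpha'+1+\log(K/40)\ge\beta/2$ give
$$
n\le1+\frac{\alpha'}{\rho\omega}\le1+\frac{\alpha'}{\sqrt{\theta_1\omega}}+\frac{\alpha'(\alpha'+1)}{\omega\,(\alpha'+1+\log(K/40))}\lesssim\frac\alpha{\sqrt\delta}+\frac{\alpha^2}{\delta K\beta}.
$$
This completes (6). ∎

## B Missing Proofs in Section 5

### B.1 Proof of Theorem 2

For part 1, choose $a$ so that $y=\sqrt{1-a^2}$ equals $\log n/(4n)$. If $|\cos\theta|\le a$, then (1) follows from $|f|\le1$ on $[-1,1]$. Otherwise $\sin\theta\le y$. Since $\operatorname{arcosh}(1/a)=\operatorname{artanh}y\le2y$,
$$
\sin\theta\,|f(a^{-1}\cos\theta)|\le y\,T_n(1/a)\le ye^{2ny}=\frac{\log n}{4\sqrt n}\le1 .
$$
Lemma 3 applies, with $\kappa(a)\le12/y=48n/\log n$.

For part 2, put $\delta=40/n^2\le1/20$ and $f(\lambda)=T_n(\lambda+\delta)/T_n(1+\delta)$. This is a bounded filter with $f(1)=1$ and $|f|\le1/41$ on $[-1,1-\delta]$. A network that approximates it within $1/40$ therefore $(\delta,1/20)$-averages.

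Let $K$ be twice the expansion of this network, so that $K\ge2$. Theorem 1 gives $Cn\gtrsim n^2/(K\log K)$. Either $K\ge n$, or $\log K\le\log n$ and hence $K\gtrsim n/(C\log n)$. ∎

### B.2 Proof of Theorem 3

**Lower bound.** The proof of $cL\gtrsim\delta^{-1/2}$ in Appendix A.4 does not use any limit on expansion. For the other term, apply Lemma 2 with $r=1$, $\gamma=1/2$ and rational $t\in[8\delta,10\delta]$. The graph has gap at least $\delta$. For the normalized indicator $x$ of $V_0$, accuracy gives
$$
\tfrac12\big\|(F(x)-F(-x))|_{V_1}\big\|\ge\tfrac14-\tfrac1{20}=\tfrac15 .
$$
Let $\chi$ be the projection onto the rows in $V_1$. The absolute row and column sums of $\chi\hat A-\hat A\chi$ are at most $t$, so $\|\chi J_\ell-J_\ell\chi\|\le ct$. Telescoping gives
$$
\chi J_{0:L}-J_{0:L}\chi=\sum_{\ell=0}^{L-1}J_{\ell+1:L}\,(\chi J_\ell-J_\ell\chi)\,J_{0:\ell}.
$$
Apply this identity to $xu^\top$, which $\chi$ annihilates, and multiply by $v$ on the right. Each summand then has norm at most $K_{\rm b}\,ct\,K_{\rm f}$. Integrating from $-x$ to $x$ as in Appendix A.1 yields $1/5\le cLt\Gamma$. Thus $L\ge1/(50c\delta\Gamma)$.

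**Upper bound.** Put $\varepsilon=1/20$ and $K=\min\{\Gamma/48,\delta^{-1/2}\}$. The claimed depth has order $1/(cK\delta)$. If $K<48$, use the network of Theorem 1 with expansion two. It has $K_{\rm f}K_{\rm b}\le4$ and depth $\lesssim1/(c\delta)$, as required.

If $K\ge48$, run Case 2 of Appendix A.4 with $\rho=1$. This gives a polynomial $f_0$ of degree $\lesssim1/(K\delta)$ such that
$$
f_0(1)=1,\qquad|f_0|\le2\varepsilon/3\ \text{ on }[-1,1-\delta],\qquad|f_0|\le8/3\ \text{ on }[-1/a,1/a].
$$
Let $k=\lceil1/\theta_0\rceil\le K$. Then $k\theta_0\in[1,\pi/2]$, so $\sin k\theta_0\ge2/3$. Define a polynomial $f$ by
$$
f(a^{-1}\cos\theta)=f_0(a^{-1}\cos\theta)\,\frac{\sin k\theta}{\sin\theta}\cdot\frac{\sin\theta_0}{\sin k\theta_0}.
$$
Its degree is $\lesssim1/(K\delta)+K\lesssim1/(K\delta)$, and $f(1)=1$. Whenever $|a^{-1}\cos\theta|\le1$ we have $\sin\theta\ge\sin\theta_0$, so $|f|\le\varepsilon$ on $[-1,1-\delta]$. For every $\theta\in[0,\pi]$,
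$$
\sin\theta\,|f(a^{-1}\cos\theta)|\le\frac83\cdot\frac32\cdot\frac{12}K=\frac{48}K .
$$
Apply Lemma 3 to $(K/48)f$, and multiply the input vector $u$ by $48/K\le1$. The resulting network computes $f(\hat A)$ at depth $\lesssim1/(cK\delta)$. It has $K_{\rm f}\le48$ and $K_{\rm b}\le K$, so $K_{\rm f}K_{\rm b}\le\Gamma$. ∎
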